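# The Sharp Level of Distribution-Free Bands under Independent, Non-Identically Distributed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a confidence band for a distribution function, or any test that compares order statistics with fixed thresholds, fails with probability $\alpha$ on an i.i.d. sample. How often can it fail when the $n$ observations are independent but follow different laws with the same average? Partial answers were known for particular bands: a factor $e$ in the Dvoretzky–Kiefer–Wolfowitz inequality, and a level between $\alpha+\alpha^2/4$ and $\alpha+2\alpha^2$ for the Simes test. We determine the worst case over all bands. For every $n$ and every $\alpha$ below an absolute constant, it equals $n(1-(1-\alpha)^{1/n})$, which is at most $-\log(1-\alpha)$. An explicit weaker bound covers all $\alpha\le0.05$. As corollaries, the factor $e$ becomes $1+O(\alpha)$ at every sample size, and the worst global-null level of the Benjamini–Hochberg procedure with independent compound p-values is $\alpha+\frac{n-1}{2n}\alpha^2+O(\alpha^3)$.

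## 1 Introduction

**The Problem.** Many distribution-free guarantees in machine learning say that the order statistics of a validation sample lie in prescribed intervals. Examples include uniform convergence over thresholds, certificates for the quantiles of a loss, and calibration-conditional conformal p-values. These guarantees are proved for i.i.d. data, while validation sets are often stratified or pooled from several sources. The observations are then independent with laws $F_1,\dots,F_n$, and the target is the pooled law $\bar F=\frac1n\sum_iF_i$. We ask for

$$
\sup\ \Pr\bigl[\text{the band fails under }F_1\otimes\dots\otimes F_n\bigr]
\quad\text{subject to}\quad
\Pr\bigl[\text{it fails under }\bar F^{\otimes n}\bigr]\le\alpha .
$$

**What Is Known.** Hoeffding (1956) solved the extremal problem for a single threshold. For the Kolmogorov–Smirnov band, the inequality of Bretagnolle (1981) multiplies the i.i.d. exponential bound by $e$, and this form remains in use (Périer et al., 2026). For the Simes band, Barber and Samworth (2026) prove the upper bound $\alpha+2\alpha^2$ and the lower bound $\alpha+\alpha^2/4$.

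**The Gap.** The first of these two bounds loses a constant factor in the level. The second leaves a factor of eight in the excess. Each is tied to one boundary shape. We know of no published bound for a general band, such as that of Berk and Jones (1979), that preserves the level even to first order.

**Contributions.**

1. **The sharp level** (main result, Theorem 2). For all $n$ and all $\alpha$ below an absolute constant, the supremum is $n(1-(1-\alpha)^{1/n})$. Stratified sampling attains it.
2. **An explicit bound** (Theorem 1). For $\alpha\le0.05$, every band fails with probability at most $\alpha+\frac52\alpha^{3/2}/(1-2\sqrt\alpha)$.
3. **Uniform convergence** (Corollary 1). Bretagnolle's factor $e$ is replaced by $1+O(\alpha)$, uniformly in $n$, for one-sided and two-sided deviations.
4. **Compound p-values** (Corollary 2). The second-order coefficient left open by Barber and Samworth is $(n-1)/(2n)$.

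**Method Summary.** The probability of a band is a Lorentzian polynomial in the sampling weights of the $n$ laws. The capacity inequality of Gurvits (2009) then bounds the excess failure probability by a squared gradient, which gives Theorem 1. For the sharp bound we induct on $n$. The induction can stall only when the failure probability is nearly affine in the weights. In that case, either one law has a large influence and can be treated exactly, or log-concavity forces the gradient to be short.

## 2 Setup and the Lorentzian Lemma

A *band* is a set

$$
A=\{x\in\mathbb R^n:\ x_{(k)}\in J_k\text{ for }k=1,\dots,n\},
$$

where $x_{(1)}\le\dots\le x_{(n)}$ are the order statistics and the $J_k$ are intervals, possibly unbounded. Any family of upper and lower bounds on the empirical distribution function defines a band. For arbitrary laws $F_1,\dots,F_n$ on $\mathbb R$, put

$$
\alpha=1-\bar F^{\otimes n}(A),\qquad \beta=1-(F_1\otimes\dots\otimes F_n)(A).
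$$

Let $V$ be the symmetric $n$-linear form on $\mathbb R^n$ with entries

$$
V(e_{i_1},\dots,e_{i_n})=(F_{i_1}\otimes\dots\otimes F_{i_n})(A).
$$

We write repeated arguments as powers and set $\pi=(1/n,\dots,1/n)$. Then

$$
\alpha=1-V(\pi^n),\qquad \beta=1-V(e_1,\dots,e_n). \tag{1}
$$

A homogeneous polynomial with nonnegative coefficients is *Lorentzian* if it and its partial derivatives of all orders are zero or log-concave on the positive orthant (Brändén and Huh, 2020, Theorem 2.30). Call a symmetric $n$-linear form on $\mathbb R^n$ *admissible* if its entries lie in $[0,1]$ and $z\mapsto V(z^n)$ is Lorentzian.

**Lemma 1 (bands are Lorentzian).** *The form $V$ of any band and any laws is admissible.*

Both upper bounds below are proved for all admissible forms, with $\alpha$ and $\beta$ defined by (1).

## 3 Main Results

**Theorem 1 (explicit bound).** *For every $n$, every band and all laws with $\alpha\le1/20$,*

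$$
\beta\le\alpha+\frac52\cdot\frac{\alpha^{3/2}}{1-2\sqrt\alpha}.
$$

**Theorem 2 (sharp bound; main result).** *There is an absolute constant $\alpha_0\in(0,1/20]$ such that, for every $n$, every band and all laws with $\alpha<\alpha_0$,*

$$
\beta\ \le\ \Gamma_n(\alpha):=n\bigl(1-(1-\alpha)^{1/n}\bigr)\ \le\ -\log(1-\alpha).
$$

*For every $n$ and every such $\alpha$, the first inequality is an equality when $F_i$ is uniform on $[\frac{i-1}n,\frac in]$ and $A=\{x_{(1)}>\Gamma_n(\alpha)/n\}$.*

Thus the least robust band is the one that constrains only the sample minimum. With $\kappa=1-1/n$, the binomial series gives

$$
\alpha+\tfrac\kappa2\alpha^2\ \le\ \Gamma_n(\alpha)\ \le\ \alpha+\tfrac\kappa2\alpha^2+\alpha^3\qquad(0\le\alpha\le\tfrac12). \tag{2}
$$

*Proof structure* (Appendix C). View an i.i.d. sample as one in which each observation first picks a law uniformly at random.

1. If conditioning some law to be picked exactly once does not raise the failure probability, the claim follows by induction.
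2. Otherwise every one-coordinate section is close to a geometric sequence. The Lorentzian signature turns this into a dimension-free bound on the Hessian.
3. If one coordinate of the gradient is large, we condition on it exactly and apply the capacity bound to the others.
4. If none is large, a counterexample would have a third derivative that is incompatible with log-concavity.

**Table 1.** Bounds on $\beta$ when the i.i.d. guarantee is $\delta<\alpha_0$. In the first row, $\delta$ is Massart's exponential bound.

| band | earlier bound | this paper | sharpness |
|---|---|---|---|
| Kolmogorov–Smirnov | $e\delta$ | $\Gamma_n(\delta)$ | leading constant |
| Simes | $\delta+2\delta^2$ | $\Gamma_n(\delta)$ | to second order, every $n$ |
| arbitrary | none known to us | $\Gamma_n(\delta)$ | attained, every $n$ |

**Table 2.** Values at common levels. The example in Theorem 2 approaches the last column as $n\to\infty$.

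| $\delta$ | $e\delta$ | Theorem 1 | $-\log(1-\delta)$ |
|---|---|---|---|
| 0.05 | 0.136 | 0.101 | 0.0513 |
| 0.01 | 0.0272 | 0.0132 | 0.01005 |
| 0.001 | 0.00272 | 0.00109 | 0.0010005 |

No such bound holds for general permutation-invariant events. Under the stratified laws of Theorem 2, every stratum receives exactly one point with probability $1$. Under i.i.d. sampling this has probability $n!/n^n$.

## 4 Uniform Convergence and Compound p-Values

Let $\hat F$ be the empirical distribution function of independent $X_i\sim F_i$.

**Corollary 1 (uniform convergence).** *Let $\lambda>0$ and $\delta=2e^{-2\lambda^2}$. For every $n$,*

$$
\Pr\Bigl[\sqrt n\,\sup_t|\hat F(t)-\bar F(t)|>\lambda\Bigr]\le
\begin{cases}
-\log(1-\delta)&\text{if }\delta<\alpha_0,\\[2pt]
\delta+\frac52\delta^{3/2}/(1-2\sqrt\delta)&\text{if }\delta\le1/20.
\end{cases}
$$

*The same bounds hold for either one-sided deviation with $\delta=e^{-2\lambda^2}$, and for any other band with i.i.d. guarantee $\delta$.*

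So, for a target level $\delta<\alpha_0$, it suffices to run an i.i.d. band at nominal level $1-e^{-\delta}$. No larger nominal level works for all bands and all $n$.

Random variables $P_1,\dots,P_n\in[0,1]$ are *compound p-values* under the global null if $\sum_i\Pr[P_i\le t]\le nt$ for all $t\in[0,1]$. The Benjamini–Hochberg procedure at level $\delta$ makes a rejection exactly when $P_{(k)}\le\delta k/n$ for some $k$, which is the Simes test. Let $R_n(\delta)$ be the supremum of the rejection probability over independent compound p-values. This is also the worst false discovery rate under the global null.

**Corollary 2 (compound p-values).** *For $n\ge2$ and $\delta<\alpha_0$,*

$$
\Bigl|R_n(\delta)-\delta-\frac{n-1}{2n}\,\delta^2\Bigr|\le\delta^3 .
$$

The coefficient $1/4$ in the lower bound of Barber and Samworth is therefore exact at $n=2$. As $\delta\to0$, the best coefficient valid for all $n$ is $1/2$.

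## 5 Related Work

**Non-Identically Distributed Samples.** Hoeffding (1956) found the extremal sums of independent Bernoulli variables with a given mean. Bretagnolle (1981) compared empirical processes through convex functions, and the factor $e$ arises when that comparison is converted to a tail bound (Shorack and Wellner, 1986, Chapter 25). The best i.i.d. constants are due to Massart (1990), with the full one-sided range supplied by Reeve (2024). Van Zuijlen (1978) and Marcus and Zinn (1984) treat linear boundaries and weighted processes, with unsharp constants.

**Compound p-Values.** Armstrong (2022) introduced the notion under another name and showed that the procedure of Benjamini and Hochberg (1995) can exceed its level. Corollary 2 closes the gap between Theorem 4 and Proposition 5 of Barber and Samworth (2026).

**Bands in Learning.** Snell et al. (2023) use order-statistic bands to certify quantile-based risks. Bates et al. (2023) use them to make conformal p-values valid conditionally on the calibration set. Corollary 1 applies to the underlying band events when the data are independent and the target is the pooled law.

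**Capacity Inequalities.** Gurvits (2009) extended the van der Waerden inequality to strongly log-concave polynomials. Conditioning one variable at a time and bounding a log-concave sequence by a geometric one are devices from his proof. Gurvits and Leake (2021) bound the capacity of a real stable polynomial through its gradient, and our Lemma 2 is a bound of that kind. The link with matroids and M-convex sets is due to Anari, Oveis Gharan and Vinzant (2018) and Brändén and Huh (2020).

## 6 Limitations

We do not compute $\alpha_0$, and the value our proof would give is very small. At conventional levels, the guarantee proved here is Theorem 1.

Some restriction on $\alpha$ is necessary. For even $n$, the stratified laws and the band $\{x_{(n/2)}>1/2\}$ give $\beta=1$ while $\alpha\to1/2$. So the bound of Theorem 2 cannot extend beyond $\alpha=1/2$. Whether it holds up to $1/2$ is open.

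Theorem 2 is sharp over the class of bands, and an individual band may do better. In particular, we do not claim that the second-order term is needed for the Kolmogorov–Smirnov band. Corollary 2 covers only the global null.

# Appendix

## A Notation and the Lorentzian Lemma

### A.1 Cited Results

A set $B\subset\mathbb N^m$ with constant coordinate sum is *M-convex* if, whenever $w,w'\in B$ and $w_i>w'_i$, some $j$ has $w_j<w'_j$ and $w-e_i+e_j\in B$. Facts F1–F3 are from Brändén and Huh (2020), and F4 is from Gurvits (2009).

- **F1.** If $B$ is M-convex, then $\sum_{w\in B}y^w/w!$ is Lorentzian.
- **F2.** Nonnegative linear substitutions and derivatives in nonnegative directions preserve the Lorentzian property. A Lorentzian quadratic has at most one positive eigenvalue.
- **F3.** Every Lorentzian polynomial is a limit of Lorentzian polynomials whose coefficients are all positive.
- **F4.** If $p$ is Lorentzian of degree $n$ in $n$ variables, then
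$$\partial_1\cdots\partial_np\ \ge\ \frac{n!}{n^n}\,\inf\Bigl\{p(z):z>0,\ \prod_iz_i=1\Bigr\}.$$

### A.2 Proof of Lemma 1

Partition $\mathbb R$ into consecutive intervals $C_1,\dots,C_m$, allowing single points, so that each $J_k$ is a union of cells. Let $w_j$ count the sample points in $C_j$. The condition $x_{(k)}\in J_k$ says that at most $k-1$ points lie to the left of $J_k$, and at least $k$ lie in it or to its left. Hence $A=\{w\in B\}$, where

$$
B=\Bigl\{w\in\mathbb N^m:\ \sum_jw_j=n,\ \ \ell_j\le w_1+\dots+w_j\le h_j\text{ for all }j\Bigr\}
$$

for suitable integers $\ell_j,h_j$.

We check that $B$ is M-convex. Take $w,w'\in B$ with $w_i>w_i'$, and put $D_j=\sum_{l\le j}(w_l-w'_l)$. Then $D_0=D_m=0$ and $D_i>D_{i-1}$.

- If $D_i>0$, let $j>i$ be the first index with $D_j\le0$. Moving a unit from $i$ to $j$ lowers only partial sums of $w$ that exceed those of $w'$.
- Otherwise $D_{i-1}<0$. Let $j<i$ be the last index with $D_{j-1}\ge0$. The move raises only partial sums of $w$ that are below those of $w'$.

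In both cases $w_j<w_j'$ and $w-e_i+e_j\in B$.

Finally, $V(z^n)=n!\sum_{w\in B}y^w/w!$ with $y_j=\sum_iz_iF_i(C_j)$, so F1 and F2 apply. ∎

### A.3 Notation

Fix an admissible $V$. Let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,n\}$, and let $W_i$ count the indices equal to $i$. Define

$$
q=V(e_{I_1},\dots,e_{I_n}),\qquad \varphi=1-q,\qquad u=\mathbb Eq=1-\alpha,\qquad b_i=\mathbb E[\varphi\,(W_i-1)].
$$

Then $\sum_ib_i=0$. Norms of vectors are Euclidean. Let $\mathcal F=\{f\in\mathbb R^n:\sum_if_i=0,\ |f|\le1\}$, and for $f\in\mathcal F$ put

$$
\xi=\sum_lf_{I_l},\qquad \zeta=\sum_lf_{I_l}^2 .
$$

Both $\xi$ and $\xi^2-\zeta=\sum_{l\ne l'}f_{I_l}f_{I_{l'}}$ have mean zero. By multilinearity, for $n\ge2$,

$$
\mathbb E[\varphi\xi]=b\cdot f=-V(f,\pi^{n-1}),\qquad
\mathbb E[\varphi(\xi^2-\zeta)]=-\kappa V(f,f,\pi^{n-2}). \tag{3}
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, independence gives $\mathbb Ee^{\pm\xi}\le e$ and $\mathbb Ee^\zeta\le e^2$. Let $\psi\in[0,1]$ be a random variable with $\mathbb E\psi\le\eta\le1$. Splitting at the level $2\log(e/\eta)$ yields

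$$
\mathbb E\bigl[\psi\,(|\xi|^j+\zeta^j)\bigr]\le C_j\,\eta\log^j(e/\eta). \tag{4}
$$

All constants $C$, and all constants in $O(\cdot)$, are absolute. The notation $\tilde O(\cdot)$ also hides a fixed power of $\log(1/\alpha)$. In particular, (3) and (4) give $|b|=\tilde O(\alpha)$.

## B Theorem 1 (Explicit Bound)

**Lemma 2.** *If $V$ is admissible and $\alpha\le1/20$, then the bound of Theorem 1 holds, and also*

$$
\beta\le\alpha+\tfrac12(1+C\sqrt\alpha)\,|b|^2. \tag{5}
$$

*Proof.* For $n=1$ we have $\beta=\alpha$, so assume $n\ge2$.

**Step 1 (capacity).** Apply F4 to $p(z)=V(z^n)$ with $z_i=e^{\sigma f_i}$. This gives

$$
1-\beta\ge\inf\bigl\{\mathbb E[qe^{\sigma\xi}]:\ \sigma\ge0,\ f\in\mathcal F,\ |f|=1\bigr\}.
$$

Fix such an $f$. Then $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=\sum_if_i^4+3\kappa\le4$. These moment bounds hold for every unit vector in $\mathcal F$, so Hölder's inequality gives

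$$
|b|^2\le2\alpha^{3/2},\qquad v:=\mathbb E[q\xi^2]\ge1-2\sqrt\alpha .
$$

**Step 2 (a centering weight).** For $t\ge0$ let $\omega=(1+t\xi)_+$. Since $y-1\le\frac4{27}y^3$ for $y\ge0$, we have $\omega\xi\ge\xi+t\xi^2-\frac4{27}t^3\xi^4$. Therefore

$$
\mathbb E[q\omega\xi]\ge-|b|+tv-\tfrac{16}{27}t^3 .
$$

For $\alpha\le1/20$ we have $|b|^2/v^3<0.133$, and this makes the right side nonnegative at $t=1.11|b|/v$. Choose $t\in[0,1.11|b|/v]$ at which the right side vanishes.

**Step 3 (the cost of centering).** Let $\theta(\omega)=\omega\log\omega-\omega+1$. The inequality $e^x\ge\omega x+1-\theta(\omega)$ and Step 2 give

$$
\mathbb E[qe^{\sigma\xi}]\ge u-\mathbb E[q\,\theta(\omega)]\qquad\text{for all }\sigma\ge0 .
$$

Since $\theta((1+y)_+)\le y^2$, the cost $\mathbb E[q\,\theta(\omega)]$ is at most $t^2v\le\frac52\alpha^{3/2}/(1-2\sqrt\alpha)$. This proves Theorem 1.

We also have $\theta((1+y)_+)\le y^2/2+|y|^3$ and $\mathbb E|\xi|^3\le2$, so the cost is at most $t^2v/2+2t^3$. Substituting $tv=|b|+O(|b|^3)$ proves (5). ∎

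## C Theorem 2 (Sharp Bound)

Throughout, $\alpha_0$ is taken small enough for each of finitely many estimates. None of these requirements depends on $n$ or $V$.

### C.1 The Induction

By F3, rescaling and continuity, it suffices to treat admissible forms with positive entries. The cases $\alpha=0$ and $n=1$ are trivial. Let $n\ge2$, and assume the bound for $n-1$.

Fix a coordinate $i$. Let $\pi'$ be the uniform probability vector on the other coordinates, and put

$$
a_k=V(e_i^k,\pi'^{\,n-k})=\mathbb E[q\mid W_i=k].
$$

Restrict $V(e_i,\cdot,\dots,\cdot)$ to the other coordinates and call the result $V^{(i)}$. By F2 it is admissible of order $n-1$, with positive entries. It has the same $\beta$ as $V$, and its $\alpha$ equals $1-a_1$.

If $a_1\ge u$ for some $i$, then $\beta\le\Gamma_{n-1}(1-a_1)\le\Gamma_n(\alpha)$, because $\Gamma_n(\alpha)$ increases in both $n$ and $\alpha$. We may therefore assume

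$$
a_1<u\qquad\text{for every coordinate }i. \tag{6}
$$

### C.2 One-Coordinate Sections

Let $p_k,p_k',p_k''$ be the binomial probabilities with success probability $1/n$ and with $n$, $n-1$ and $n-2$ trials, respectively. We use the following elementary relations, for $k$ in the support of each law involved:

$$
\begin{gathered}
p_k\le\frac1{k!},\qquad \min\{p_0,p_1,p_2,p_0''\}\ge\frac16,\qquad
\frac{p_k}{k+1}\le p_k'=(k+1)p_{k+1}\le2p_k,\\
p_k''\le2p_k',\qquad p_k''\le2(k+1)(k+2)p_{k+2},\qquad
\sum_{j>k}p_j'\le\binom{n-1}{k+1}n^{-k-1}\le e\,p_k''.
\end{gathered} \tag{7}
$$

For the fixed coordinate $i$ and $0\le k\le n-2$, define

$$
H_k(x,y)=V(x,y,e_i^k,\pi'^{\,n-2-k}),\qquad
N_k(x,y)=\frac{H_k(x,\pi')H_k(y,\pi')}{a_k}-H_k(x,y).
$$

By F2, $H_k$ has at most one positive eigenvalue. Since $H_k(\pi',\pi')=a_k>0$, the form $N_k$ is positive semidefinite. In particular $N_k(e_i,e_i)=a_{k+1}^2/a_k-a_{k+2}\ge0$, so the sequence $(a_k)$ is log-concave. Put

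$$
\rho=\frac{a_1}{a_0},\qquad r=r_i=1-\rho,\qquad \Delta_k=a_0\rho^k-a_k\ge0,\qquad s=\sum_kp_k\Delta_k .
$$

By (7), both $1-a_0$ and $1-a_1$ are at most $6\alpha$, so $|r|\le7\alpha$. Assumption (6) gives

$$
s=a_0(1-r/n)^n-u\ \le\ a_0(e^{-r}-1+r)\ \le\ r^2. \tag{8}
$$

Since $\Delta_k\le2^k$, Hölder's inequality then gives

$$
\sum_kp_kk^2\Delta_k\le s^{3/4}\Bigl(\sum_k\frac{k^82^k}{k!}\Bigr)^{1/4}\le C|r|^{3/2}. \tag{9}
$$

Consequently

$$
b_i=-\sum_kp_k(k-1)a_k=\kappa a_0r(1-r/n)^{n-1}+\sum_kp_k(k-1)\Delta_k=\kappa r_i\bigl(1+O(\sqrt\alpha)\bigr). \tag{10}
$$

### C.3 The Flatness Lemma

Let $H(x,y)=V(x,y,\pi^{n-2})$. Since $\pi=e_i/n+\kappa\pi'$, we have $H=\sum_kp_k''H_k$. Let $\mathcal F_i=\{f\in\mathcal F:f_i=0\}$, and for $f\in\mathcal F_i$ put

$$
g_k=g_k(f)=V(f,e_i^k,\pi'^{\,n-1-k}).
$$

**Lemma 3.** *Under (6), uniformly in $i$:*

- *(a) $|H(f,f)|=\tilde O(\alpha^{3/2})$ for $f\in\mathcal F$;*
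- *(b) $|g_0(f)+b\cdot f|=\tilde O(\alpha^{3/2})$ for $f\in\mathcal F_i$;*
- *(c) $N_0(f,f)=\tilde O(\alpha^{3/2})$ for $f\in\mathcal F_i$.*

*Proof.* Put $d=d^{(i)}=e_i-\pi'$ and

$$
M_k(x)=H_k(x,\pi')^2/a_k+N_k(x,x).
$$

Cauchy–Schwarz gives $|H_k(x,y)|^2\le M_k(x)M_k(y)$.

**Step 1 (the direction $d$).** Write $\rho_k=a_{k+1}/a_k\le\rho$. Because $N_k(\pi',\cdot)=0$, we have $N_k(d,d)=\rho_ka_{k+1}-a_{k+2}\le\Delta_{k+2}$. Also

$$
\frac{H_k(d,\pi')^2}{a_k}=a_k(\rho_k-1)^2\le2r^2+2\rho\,a_k(\rho-\rho_k)\le2r^2+4\Delta_{k+1}.
$$

With (7)–(9), these bounds give

$$
p_k''M_k(d)\le C(k+1)^2r^2,\qquad |H(d,d)|\le\sum_kp_k''M_k(d)\le C|r|^{3/2}. \tag{11}
$$

**Step 2 (directions $f\in\mathcal F_i$).** On the event $\{W_i=k\}$, both $\xi$ and $\xi^2-\zeta$ have conditional mean zero, and $\mathbb E[\xi^2;W_i=k]=p_k'|f|^2$. As in (3),

$$
p_k'g_k=-\mathbb E[\varphi\xi;W_i=k],\qquad
\kappa p_k''H_k(f,f)=-\mathbb E[\varphi(\xi^2-\zeta);W_i=k]. \tag{12}
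$$

The conditional variance of $\varphi$ is at most $a_k(1-a_k)$. Centering $\varphi$ in the first identity and applying Cauchy–Schwarz gives

$$
p_k'g_k^2/a_k\ \le\ p_k(1-a_k)\ \le\ \eta_k:=\min\{\alpha,1/k!\}. \tag{13}
$$

Now $M_k(f)=2g_k^2/a_k-H_k(f,f)$. Hence (4), (12) and (13) give

$$
p_k''M_k(f)\le C\eta_k\log^2(e/\eta_k).
$$

Combining this with (11),

$$
\sum_kp_k''|H_k(d,f)|\le C|r|\sum_k(k+1)\sqrt{\eta_k}\,\log(e/\eta_k)=|r_i|\cdot\tilde O(\sqrt\alpha). \tag{14}
$$

For the last equality, $O(\log(1/\alpha))$ terms have $\eta_k=\alpha$, and the later terms decay faster than geometrically.

**Step 3 (proof of (a)).** Let $f\in\mathcal F$. For each $i$, write $f=f_id^{(i)}+f^{(i)}$. The vector $f^{(i)}$ is the orthogonal projection of $f$ onto the span of $\mathcal F_i$, so it lies in $\mathcal F_i$. By (11) and (14),

$$
|H(d^{(i)},f)|\le|r_i|\cdot\tilde O(\sqrt\alpha).
$$

Moreover $f=\kappa\sum_if_id^{(i)}$, and (10) gives $\sum_i|f_i||r_i|\le3|b|=\tilde O(\alpha)$. Summing over $i$ proves (a).

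**Step 4 (proof of (b)).** We have $g_{k+1}-g_k=H_k(d,f)$. By (3),

$$
-b\cdot f=\sum_kp_k'g_k=g_0+\sum_k\Bigl(\sum_{j>k}p_j'\Bigr)H_k(d,f).
$$

Now apply (7), (14) and $|r_i|\le7\alpha$.

**Step 5 (proof of (c)).** Every $N_k$ is positive semidefinite, so

$$
p_0''N_0(f,f)\le\sum_kp_k''N_k(f,f)=\sum_kp_k''\,g_k^2/a_k-H(f,f).
$$

By (a), it remains to bound the last sum.

If $p_k\ge\sqrt\alpha$, then $k=O(\log(1/\alpha))$, $a_k\ge1-\sqrt\alpha$ and $p_k'\ge\sqrt\alpha/(k+1)$. By (4) and (12), $p_k'|g_k|=\tilde O(\alpha)$. These terms therefore total $\tilde O(\alpha^{3/2})$.

If $p_k<\sqrt\alpha$, then (13) bounds the term by

$$
2p_k(1-a_k)\le14(k+1)\,\alpha\min\{\sqrt\alpha,1/k!\}+2p_k\Delta_k .
$$

These terms total $\tilde O(\alpha^{3/2})+2s$, and $s=O(\alpha^2)$ by (8). ∎

Relabel the coordinates so that $b_1=\max_ib_i$.

### C.4 One Influential Law: $b_1\ge\alpha^{5/4}$

Use the notation of C.2 with $i=1$, and put $\varepsilon=1-a_0$. By (10), $r\ge\alpha^{5/4}/2$.

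**Step 1 (the gradient with law 1 removed).** Let $\gamma_1=0$, and let $\gamma_j=a_0-V(e_j,\pi'^{\,n-1})$ for $j\ge2$. Then $\sum_j\gamma_j=0$, and $g_0(f)=-\gamma\cdot f$ on $\mathcal F_1$. By Lemma 3(b), $\gamma$ is within $\tilde O(\alpha^{3/2})$ of the projection of $b$ onto the span of $\mathcal F_1$. Hence, for $j\ge2$,

$$
\gamma_j\le b_j+\frac{b_1}{n-1}+\tilde O(\alpha^{3/2})\le\frac{b_1}\kappa+\tilde O(\alpha^{3/2})\le r+\tilde O(\alpha^{3/2}).
$$

Suppose $\gamma\ne0$. Take $f=\gamma/|\gamma|$, and let $\mathbb E_0$ denote expectation given $W_1=0$. Then

$$
\mathbb E_0\varphi=\varepsilon,\qquad
\mathbb E_0[\varphi\xi]=\frac{|\gamma|}\kappa,\qquad
\mathbb E_0[\varphi\xi^2]=\frac1\kappa\Bigl(\sum_jf_j^2(\varepsilon+\gamma_j)-H_0(f,f)\Bigr).
$$

Since $-H_0(f,f)\le N_0(f,f)$, Cauchy–Schwarz and Lemma 3(c) give

$$
|\gamma|^2\le\kappa\varepsilon\bigl(\varepsilon+r+\tilde O(\alpha^{3/2})\bigr). \tag{15}
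$$

This also holds when $\gamma=0$.

**Step 2 (the gradient with law 1 used once).** Let $b'$ be the vector $b$ of the form $V^{(1)}$. For $f\in\mathcal F_1$,

$$
-b'\cdot f=g_1(f)=\rho\,g_0(f)-N_0(e_1,f).
$$

Here $\rho\le1$ and $N_0(e_1,e_1)=\Delta_2\le6s$. Cauchy–Schwarz for $N_0$ and Lemma 3(c) give $|b'|\le|\gamma|+\sqrt{\alpha s}$, and so

$$
|b'|^2\le(1+\sqrt\alpha)|\gamma|^2+2\sqrt\alpha\,s.
$$

Apply (5) to $V^{(1)}$, whose $\alpha$ equals $1-a_1=\varepsilon+ra_0\le6\alpha$. With (15), we obtain

$$
\beta\le\varepsilon+ra_0+\tfrac\kappa2\,\varepsilon\bigl(\varepsilon+r+\tilde O(\alpha^{3/2})\bigr)+s. \tag{16}
$$

**Step 3 (comparison with $\Gamma_n$).** The function $x\mapsto n(1-x^{1/n})$ has slope at most $-1$ on $(0,1]$, and $u=a_0(1-r/n)^n-s$. Therefore

$$
\Gamma_n(\alpha)\ \ge\ n(1-a_0^{1/n})+ra_0^{1/n}+s\ \ge\ \varepsilon+\tfrac\kappa2\varepsilon^2+ra_0(1+\kappa\varepsilon)+s.
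$$

The second step uses (2) and $a_0^{-\kappa}\ge1+\kappa\varepsilon$. Subtracting (16) gives

$$
\Gamma_n(\alpha)-\beta\ \ge\ \kappa\varepsilon\Bigl(r\bigl(a_0-\tfrac12\bigr)-\tilde O(\alpha^{3/2})\Bigr)\ \ge\ 0,
$$

because $r\ge\alpha^{5/4}/2$.

### C.5 No Influential Law: $b_1<\alpha^{5/4}$

Suppose, for a contradiction, that $\beta>\Gamma_n(\alpha)$.

**Step 1 (the gradient is long).** By (2) and (5), $|b|^2\ge\kappa\alpha^2(1-C\sqrt\alpha)$. Since $\sum_ib_i=0$, we also have $|b|\le2nb_1$. It follows that $1/n=O(\alpha^{1/4})$, and hence

$$
|b|/\alpha\ge1-O(\alpha^{1/4}).
$$

**Step 2 (failure concentrates near $\xi=1$).** Take $f=b/|b|$, so that $\max_if_i=O(\alpha^{1/4})$. Write $\mathbb E_\varphi[Y]=\mathbb E[\varphi Y]/\alpha$. By (3) and Lemma 3(a),

$$
\mathbb E_\varphi\xi=\frac{|b|}\alpha,\qquad
\mathbb E_\varphi\zeta=\sum_if_i^2\Bigl(1+\frac{b_i}\alpha\Bigr)\le1+\alpha^{1/4},\qquad
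\mathbb E_\varphi[\xi^2-\zeta]=\tilde O(\sqrt\alpha).
$$

Together with Step 1, these give $\mathbb E_\varphi(\xi-1)^2=O(\alpha^{1/4})$ and $\mathbb E_\varphi\zeta=1+O(\alpha^{1/4})$. By (4), all fixed moments of $\xi$ and $\zeta$ under $\mathbb E_\varphi$ are $\tilde O(1)$. Cauchy–Schwarz then yields

$$
\mathbb E_\varphi\xi^3=1+\tilde O(\alpha^{1/8}),\qquad
\mathbb E_\varphi[\xi\zeta]=1+\tilde O(\alpha^{1/8}).
$$

Let $S_m$ be the $m$-th elementary symmetric polynomial of $f_{I_1},\dots,f_{I_n}$. Newton's identities give $6S_3=\xi^3-3\xi\zeta+2\sum_lf_{I_l}^3$, and $\sum_lf_{I_l}^3\le\zeta\max_if_i$. Thus

$$
\mathbb E_\varphi S_3\le-\tfrac13+\tilde O(\alpha^{1/8})\le-\tfrac14. \tag{17}
$$

**Step 3 (log-concavity fails).** For $0\le t<1$, define

$$
G(t)=V\bigl((\pi+tf/n)^n\bigr)=u-t|b|-\sum_{m\ge2}t^m\,\mathbb E[\varphi S_m].
$$

The function $G$ is log-concave, so

$$
G(t)\le ue^{-t|b|/u}\le u-t|b|+t^2|b|^2. \tag{18}
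$$

Set $t=\alpha^{1/3}$. The terms of $-\sum_{m\ge2}t^m\mathbb E[\varphi S_m]$ are as follows.

- The term $m=2$ is $\tilde O(\alpha^{13/6})$, by Lemma 3(a) and $2S_2=\xi^2-\zeta$.
- The term $m=3$ is at least $\alpha^2/4$, by (17).
- The term $m=4$ is $\tilde O(\alpha^{7/3})$, by (4). Here Newton's identities give $|S_4|\le C(\xi^4+\zeta^2)$.
- The terms $m\ge5$ total $O(\alpha^{13/6})$. Indeed $\mathbb ES_m^2=\binom nmn^{-m}\le1/m!$, so $|\mathbb E[\varphi S_m]|\le\sqrt{\alpha/m!}$.

Hence $G(t)-u+t|b|\ge\alpha^2/5$ for small $\alpha$. But (18) bounds the same quantity by $\tilde O(\alpha^{8/3})$. This contradiction completes the induction.

### C.6 Attainment

Let $F_i$ be uniform on $[\frac{i-1}n,\frac in]$, and let $A=\{x_{(1)}>c/n\}$ with $c\in[0,1]$. Only the first observation can violate the band, so $\beta=c$. The pooled law is uniform on $[0,1]$, so $\alpha=1-(1-c/n)^n$. Thus $\beta=\Gamma_n(\alpha)$.

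The inequality $\Gamma_n(\alpha)\le-\log(1-\alpha)$ follows from $1-e^{-x}\le x$. ∎

## D Corollaries 1 and 2

**Proof of Corollary 1.** The complement of each deviation event is a band. By Massart (1990), its failure probability under $\bar F^{\otimes n}$ is at most $\delta$. His one-sided bound requires $\delta\le1/2$, which holds here. The bounds of Theorems 1 and 2 are increasing in $\alpha$, so they apply with $\delta$ in place of $\alpha$. ∎

**Proof of Corollary 2.** The event of no rejection is the band $\{x_{(k)}>\delta k/n\text{ for all }k\}$. The compound condition says that $\bar F(t)\le t$, so an i.i.d. sample from $\bar F$ consists of independent valid p-values. The inequality of Simes (1986) then gives $\alpha\le\delta$. Theorem 2 and (2) give the upper bound.

For the lower bound, take independent variables as follows. Each $P_i$ equals $2\delta/n$ with probability $\delta/n$. In addition, $P_1$ equals $\delta/n$ with probability $\delta$. All remaining mass is at $1$. These are compound p-values.

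A rejection occurs if $P_1=\delta/n$. It also occurs if exactly two variables equal $2\delta/n$ and all others equal $1$. These events are disjoint, so

$$
R_n(\delta)\ \ge\ \delta+\binom n2\frac{\delta^2}{n^2}(1-2\delta)\ \ge\ \delta+\frac{n-1}{2n}\,\delta^2-\delta^3 .\qquad∎
$$
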